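\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[margin=2.5cm]{geometry}
\usepackage{parskip}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\vect}[1]{\boldsymbol{#1}}
\DeclareMathOperator{\LP}{LP}

\title{A short proof for the pooling problem with one pool\\ and a bounded number of inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent Boland, Kalinowski and Rigterink reduced the pooling problem with one pool, $m$ inputs,
$n$ outputs and $q$ qualities to at most $\sum_{i=0}^{m-1}\binom{q}{i}n^i$ linear programs. We give
a short proof of their theorem with the same bounds. Instead of counting and then enumerating the
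cells of a hyperplane arrangement, we write down one linear program for each linearly independent
set of quality constraints. The optimality conditions for the point of a polyhedron nearest to the
origin show that these programs suffice.

\paragraph{Keywords} Pooling problem $\cdot$ Computational complexity $\cdot$ Linear programming
\end{abstract}

\section{Introduction and problem definition}

In the pooling problem, which goes back to Haverly~\cite{Haverly}, raw materials flow from inputs
into pools, are mixed there, and continue to outputs that accept only mixtures of suitable quality.
The aim is a flow of least cost. Mixing makes the problem nonconvex, and a single pool is enough for
strong NP-hardness~\cite{AH}. Haugland~\cite{H14,H16} asked whether the case of one pool becomes
polynomially solvable when the number of inputs is bounded. Boland, Kalinowski and
Rigterink~\cite{BKR} and, independently, Haugland and Hendrix~\cite{HH} showed that it does. In this
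note we derive the theorem of~\cite{BKR}, including its bounds on the number and size of the linear
programs, from one short lemma.

\begin{table}[ht]
\centering
\caption{Notation for the pooling problem with one pool}
\label{tab:notation}
\smallskip
\begin{tabular}{ll}
\toprule
$i\in[m]$, $j\in[n]$, $k\in[q]$ & Inputs, outputs and qualities, where $[t]=\{1,\ldots,t\}$\\
$c_i$, $d_j$ & Unit costs, of either sign, on the arcs from input $i$ and to output $j$\\
$U_i$, $W_j$, $C$ & Capacities of input $i$, output $j$ and the pool\\
$\lambda_{ik}$ & Value of quality $k$ in the material from input $i$\\
$\mu_{jk}$ & Largest value of quality $k$ that output $j$ accepts\\
\midrule
$x_i$, $y_j$ & Flows from input $i$ to the pool and from the pool to output $j$\\
$p_k$ & Value of quality $k$ in the pool\\
\bottomrule
\end{tabular}
\end{table}

We use the model of~\cite{BKR}, in which all flow passes through the pool, with the notation of
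Table~\ref{tab:notation}. The data are rational and the capacities are nonnegative. Each input and
each output lies on just one arc, so we let $U_i$ and $W_j$ stand for the smaller of the vertex
capacity and the arc capacity. A \emph{flow} is a pair of nonnegative vectors $(\vect x,\vect y)$
that satisfies the $m+n+2$ constraints
\begin{equation}\label{eq:flow}
\sum_{i=1}^m x_i=\sum_{j=1}^n y_j,\qquad \sum_{i=1}^m x_i\leqslant C,\qquad
x_i\leqslant U_i\quad(i\in[m]),\qquad y_j\leqslant W_j\quad(j\in[n]).
\end{equation}
A flow is \emph{feasible} if there is a vector $\vect p\in\reals^q$ with
\begin{equation}\label{eq:blend}
\sum_{i=1}^m\lambda_{ik}x_i=p_k\sum_{j=1}^n y_j\quad(k\in[q]),\qquad
p_ky_j\leqslant\mu_{jk}y_j\quad(j\in[n],\ k\in[q]).
\end{equation}
The problem is to minimize $\sum_i c_ix_i+\sum_j d_jy_j$ over the feasible flows.

\section{Known results and methods}

With one pool, the problem is polynomially solvable if we bound the number of qualities~\cite{AH},
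of outputs~\cite{H14} or of inputs~\cite{BKR,HH}. The starting point for us, as for~\cite{BKR}, is
the observation that the problem turns into a linear program once the usable outputs have been
chosen (see~\cite{H16}). The task is to find a short list of such choices.

The proof in~\cite{BKR} partitions the space of mixtures by $nq$ hyperplanes and solves one linear
program for each cell. It counts the cells by a double induction on $m$ and $q$, which has three
families of base cases and passes to the arrangement induced on a hyperplane. The cells must then be
listed, and a remark there notes that the induction can be turned into a recursive procedure. We
keep the linear programs, the coordinates and the reachable output sets of~\cite{BKR}, and replace
both the induction and the recursion by Lemma~\ref{lem:main}. Our linear programs are indexed by the
very objects that $\sum_i\binom qi n^i$ counts, and no cell is ever computed or tested for
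emptiness. (Our comparison is with~\cite{BKR}; we have not been able to consult the proof
in~\cite{HH}.)

The ideas behind the lemma are known in other settings. Classifying the cells of an arrangement by
their points nearest to a base point is the method of Lofano and Paolini~\cite[Corollary~5.13]{LoPa}
and of Kabluchko~\cite[Theorem~1.1]{Kab}. It is a relative of the count of cells by their lowest
vertices~\cite[Section~6.1]{Mat}. Describing a cell by a few hyperplanes, without recording on which
sides of them it lies, is called unlabeled compression in learning theory~\cite{KW,RR}. Ties are
broken by the perturbation of Charnes~\cite{Charnes}. What we add is a direct combination of these
ideas for the pooling problem, and we use no result from these works.

Apart from the polynomial solvability of linear programming~\cite[Chapter~13]{Sch}, we need only the
Karush--Kuhn--Tucker conditions in the following form.
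\begin{quote}
(KKT)\quad Let $\vect w$ be the point nearest to the origin in a nonempty polyhedron given by
inequalities $\vect r_h\cdot\vect z\geqslant t_h$. Then $\vect w=\sum_{h\in B}\beta_h\vect r_h$,
where $B$ is a possibly empty set of inequalities that are tight at $\vect w$, the family
$(\vect r_h)_{h\in B}$ is linearly independent, and all $\beta_h>0$.
\end{quote}
Indeed, $\vect w$ lies in the cone generated by the tight $\vect r_h$, since otherwise Farkas' lemma
would give a feasible direction in which the norm decreases. Carath\'eodory's theorem for cones then
gives $B$ (see~\cite[Chapter~7]{Sch} for both).

\section{One pool and a bounded number of inputs}

The zero flow is feasible, and for any other flow the equations in~\eqref{eq:blend} force
$p_k=\sum_i\lambda_{ik}x_i/\sum_i x_i$. Hence a flow is feasible if and only if every output $j$
with $y_j>0$ satisfies
\begin{equation}\label{eq:accept}
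\sum_{i=1}^m(\lambda_{ik}-\mu_{jk})\,x_i\leqslant0\qquad(k\in[q]).
\end{equation}
For $J\subseteq[n]$, let $\LP(J)$ be the problem of minimizing the cost over
$\vect x,\vect y\geqslant\vect0$ subject to~\eqref{eq:flow}, with $W_j$ replaced by $0$ for
$j\notin J$, and to~\eqref{eq:accept} for $j\in J$. Its feasible region is a polytope that contains
the zero flow and consists of feasible flows.

We identify the pair $(j,k)$ with the number $h=(j-1)q+k\in[nq]$, and put
\[
\vect g_h=(\lambda_{ik}-\lambda_{mk})_{i\in[m-1]}\in\reals^{m-1},\qquad b_h=\mu_{jk}-\lambda_{mk}.
\]
The \emph{reachable output set} of a point $\vect z\in\reals^{m-1}$ is
\[
J(\vect z)=\{j\in[n]:\ \vect g_{(j,k)}\cdot\vect z\leqslant b_{(j,k)}\text{ for all }k\in[q]\}.
\]
For a nonzero flow and its mixture $\vect z=(x_1,\ldots,x_{m-1})/\sum_{i=1}^m x_i$, this is the set
of outputs that satisfy~\eqref{eq:accept}.

We now define the list of output sets. Let $\delta>0$ be a parameter, and write
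\[
f_h(\vect z)=\vect g_h\cdot\vect z-b_h-\delta^h,
\]
where $\delta^h$ is the $h$-th power of $\delta$. Call $B\subseteq[nq]$ \emph{independent} if the
family $(\vect g_h)_{h\in B}$ is linearly independent; this includes $B=\emptyset$. For independent
$B$, consider the linear system
\begin{equation}\label{eq:system}
\vect z=\sum_{h\in B}s_h\vect g_h,\qquad f_h(\vect z)=0\quad(h\in B),\qquad
f_h(\vect z)=s_h\quad(h\notin B)
\end{equation}
in the unknowns $\vect z$ and $s_1,\ldots,s_{nq}$. The Gram matrix
$G=(\vect g_h\cdot\vect g_l)_{h,l\in B}$ is positive definite, so there is exactly one solution. It
is given by $(s_h)_{h\in B}=G^{-1}(b_h+\delta^h)_{h\in B}$ and substitution. In this solution each
$s_h=s_h^B(\delta)$ is a polynomial in $\delta$. It is not the zero polynomial, as its coefficient of
$\delta^h$ is $(G^{-1})_{hh}>0$ for $h\in B$ and $-1$ for $h\notin B$. For all small $\delta>0$ it
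therefore has the sign of its lowest nonzero coefficient. We denote this sign by
$\sigma_h^B\in\{-1,+1\}$ and set
\[
J_B=\{j\in[n]:\ \sigma^B_{(j,k)}=-1\text{ for all }k\in[q]\}.
\]

\begin{lemma}\label{lem:main}
For every $\vect z^*\in\reals^{m-1}$ there is an independent set $B$ with $J(\vect z^*)=J_B$.
\end{lemma}

\begin{proof}
Let $\sigma_h=-1$ if $\vect g_h\cdot\vect z^*\leqslant b_h$, and $\sigma_h=+1$ otherwise. It suffices
to find $B$ with $\sigma_h^B=\sigma_h$ for all $h$. Fix $\delta>0$ so small that each of the finitely
many numbers $s_h^B(\delta)$ has sign $\sigma_h^B$, and that $\vect z^*$ belongs to
\[
Q=\{\vect z\in\reals^{m-1}:\ \sigma_hf_h(\vect z)\geqslant0\text{ for all }h\in[nq]\}.
\]
Let $\vect w$ be the point of $Q$ nearest to the origin. By (KKT), there is an independent set $B$
such that $\vect w=\sum_{h\in B}\beta_h\sigma_h\vect g_h$, with $\beta_h>0$ and $f_h(\vect w)=0$ for
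$h\in B$. So the solution of~\eqref{eq:system} is
\[
\vect z=\vect w,\qquad s_h=\beta_h\sigma_h\quad(h\in B),\qquad s_h=f_h(\vect w)\quad(h\notin B).
\]
Since $\beta_h>0$ and $\vect w\in Q$, we have $\sigma_hs_h^B(\delta)\geqslant0$ for all $h$. As
$s_h^B(\delta)$ is nonzero with sign $\sigma_h^B$, this gives $\sigma_h^B=\sigma_h$.
\end{proof}

\begin{remark}
No general position is assumed. The powers of $\delta$ only break ties: the algorithm never gives
$\delta$ a value, and the linear programs use the original data. For example, let $m=n=2$, $q=1$,
$(\lambda_{11},\lambda_{21})=(1,0)$ and $\mu_{11}=\mu_{21}=\frac12$. For $B=\emptyset$, $\{1\}$ and
$\{2\}$, the pair $(s_1,s_2)$ is
\[
(-\tfrac12-\delta,\ -\tfrac12-\delta^2),\qquad(\tfrac12+\delta,\ \delta-\delta^2),\qquad
(-\delta+\delta^2,\ \tfrac12+\delta^2),
\]
and $J_B$ is $\{1,2\}$, $\emptyset$ and $\{1\}$, respectively. The last of these is not a reachable
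output set. This does no harm, because every $\LP(J)$ returns a feasible flow.
\end{remark}

\begin{theorem}[Boland, Kalinowski and Rigterink~{\cite[Theorem~1]{BKR}}]\label{thm:main}
Fix $m\geqslant1$. The pooling problem with one pool, $m$ inputs, $n$ outputs and $q$ qualities
reduces in polynomial time to at most
\[
N=\sum_{i=0}^{m-1}\binom qi n^i
\]
linear programs, each with $m+n$ nonnegative variables and at most $m+n(q+1)+2$ constraints. In
particular, it is solvable in polynomial time.
\end{theorem}

\begin{proof}
Solve $\LP(J_B)$ for every independent set $B$, and return the cheapest flow found. This flow is
feasible. It is optimal because every feasible flow is feasible for one of these programs: this is
clear for the zero flow, and a nonzero feasible flow with mixture $\vect z$ is feasible for
$\LP(J(\vect z))$, which is on the list by Lemma~\ref{lem:main}.

An independent set has at most $m-1$ elements. No two of them have the same quality, since
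$\vect g_{(j,k)}$ depends only on $k$. It is thus obtained by choosing $i\leqslant m-1$ qualities and
one output for each, and there are $N$ such choices. For each choice, Gaussian elimination on $G$
tests independence and yields the coefficients of the $s_h^B$, and hence $J_B$, in polynomial time.
Finally, $\LP(J_B)$ has the $m+n+2$ constraints~\eqref{eq:flow} and at most $nq$
constraints~\eqref{eq:accept}.
\end{proof}

The following two remarks are not needed for the theorem.

\begin{remark}
The work per set $B$ is polynomial even if $m$ is part of the input. Since $N\leqslant(n+1)^q$, the
same algorithm also covers the case of a bounded number of qualities from~\cite{AH}.
\end{remark}

\begin{remark}\label{rem:strong}
For fixed $m$ the algorithm can be made strongly polynomial. Computing the sets $J_B$ only requires
inverting matrices of order less than $m$. To solve $\LP(J)$ with $J\neq\emptyset$, order $J$ by
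nondecreasing $d_j$. As~\eqref{eq:accept} does not involve $\vect y$, some optimal solution fills the
outputs in this order. That is, for some $t\in J$, the outputs of $J$ before $t$ have $y_j=W_j$ and
those after $t$ have $y_j=0$. For each of the at most $n$ choices of $t$, flow conservation
eliminates $y_t$. This leaves a linear program with $m$ variables, $O(m+nq)$ constraints and a
bounded feasible region, which is solved by trying all sets of $m$ tight constraints. All numbers
that occur have polynomial encoding length, because the linear systems have bounded order.
\end{remark}

\section{Remaining open problems}

Remark~\ref{rem:strong} answers the first question in~\cite[Section~4]{BKR} for one pool and a
bounded number of inputs. Our argument leaves the following questions unanswered.
\begin{enumerate}
\item Different independent sets can give the same set $J_B$. What is the largest possible number
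of distinct reachable output sets, as an exact function of $m$, $n$ and $q$?
\item The case of two pools is raised in~\cite{BKR}. There, choosing the usable outputs no longer
makes the problem linear. Is it polynomially solvable for a bounded number of inputs?
\end{enumerate}

\end{document}
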